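\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sfam}{\mathcal{S}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dZ}[1]{\operatorname{dist}(#1,\mathbb{Z})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Forest Instances Decide the Existence of Local Approximation Schemes for Max-Min Linear Programs on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask which families of bounded-degree networks allow every max-min linear program to be approximated within $1+\epsilon$, for each $\epsilon>0$, by a constant-time distributed algorithm. We prove that a family has such a local approximation scheme if and only if it has one for a single 0/1 problem: fair sharing of bandwidth along the edges of a subforest of maximum degree three. For families closed under the deletion of nodes we obtain a combinatorial criterion. A scheme fails to exist precisely when, for some $\delta>0$, finite graphs that look like members of the family up to an arbitrarily large radius contain subcubic subgraphs of arbitrarily large girth and average degree at least $2+\delta$. One sequence of algorithms, depending only on the degree bound and the alphabet of input labels, is a scheme for every family that has one. As an application, we find a subgraph-closed family of unlabelled forests that has exponential growth and nevertheless has a scheme.
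\end{abstract}

\section{Introduction}

Suppose that access point $1$ is linked to access points $2$, $3$ and~$4$. On each link there is a customer who can be served from both ends, and each access point has one unit of bandwidth to give away. If $x_{uw}$ is the amount that $u$ gives to the customer on the link $uw$, a fair allocation solves
\begin{equation}
\begin{aligned}
&\text{maximise} && \min\{x_{12}+x_{21},\ x_{13}+x_{31},\ x_{14}+x_{41}\}\\
&\text{subject to} && x_{12}+x_{13}+x_{14}\le 1,\\
&&& x_{21},x_{31},x_{41}\le 1,\qquad x\ge 0.
\end{aligned}\label{eq:toy}
\end{equation}
The optimum is $4/3$. On any tree the optimum is at least $1$, since we can pick a root and let each access point serve the link towards it. On a $3$-regular graph, there are three customers for every two access points, and the optimum is only $2/3$.

A $3$-regular graph without short cycles looks like a tree to each of its nodes. An algorithm that sees only a bounded distance must therefore treat it as it treats trees, and so it cannot promise more than $2/3$ on trees either. Arguments of this type give the lower bounds in~\cite{fkms,tight}.

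Real networks are not arbitrary, however. Suppose that we know a family to which our network belongs, and that the argument above fails for this family. We might still expect other obstacles, since a general linear program can have arbitrary coefficients, many variables at each node, and many short cycles of constraints.

We show that, in networks of bounded degree, there are no other obstacles to near-optimal local solutions.
\begin{itemize}
\item If problems like~\eqref{eq:toy} can be solved locally and almost optimally on the subforests of the networks, then so can all max-min linear programs on the networks.
\item If the family is closed under the deletion of nodes, and near-optimal local solutions do not exist, then the high-girth argument proves that they do not exist.
\end{itemize}

\subsection{Networks}

We fix an integer $\Delta\ge 3$ and a finite alphabet. A \emph{network} is a finite simple graph of maximum degree at most $\Delta$ in which each node and each end of an edge has a label from the alphabet. Labels represent auxiliary information such as directions of links; a one-letter alphabet gives unlabelled graphs. Subgraphs inherit labels and isomorphisms preserve them.

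Let $B_G(u,r)$ be the set of nodes at distance at most $r$ from $u$. The \emph{ball} $G[u,r]$ is the subgraph induced by this set, rooted at~$u$. A graph is \emph{subcubic} if its degrees are at most~$3$.

A \emph{family} $\N$ is any nonempty set of networks that is closed under isomorphism. It is \emph{hereditary} if it is closed under the deletion of nodes, and \emph{subgraph-closed} if it is also closed under the deletion of edges. A ball of radius $r$ \emph{occurs} in $\N$ if it is isomorphic to $G[u,r]$ for some $G\in\N$ and some node~$u$.

\subsection{Max-Min Packing Problem}

A \emph{max-min LP} has finite sets $V$ of agents, $I$ of resources and $K\neq\emptyset$ of parties, and real coefficients $a_{iv},c_{kv}\ge0$. The task is to
\begin{equation}
\begin{aligned}
&\text{maximise} && \omega(x)=\min_{k\in K}\sum_{v\in V}c_{kv}x_v\\
&\text{subject to} && \sum_{v\in V}a_{iv}x_v\le1\quad\forall i\in I,\qquad x\ge0.
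\end{aligned}\label{eq:lp}
\end{equation}
Each agent is assumed to use some resource, so the optimum $\omega^*$ is finite.

An \emph{instance on a network} $G$ is a max-min LP together with a map $h$ that assigns a \emph{host} node to each agent, resource and party. If $a_{iv}>0$, then $h(i)$ and $h(v)$ must be equal or adjacent, and likewise $h(k)$ and $h(v)$ if $c_{kv}>0$. There is no bound on the coefficients or on the number of objects at a node. The instances of~\cite{source,fkms}, with one node per agent, and those of~\cite{tight,optimal}, with one node per agent, resource and party, are special cases.

\begin{definition}
Let $F$ be a subcubic forest in $G$ with at least one edge. The \emph{forest instance} $(G,F)$ is to
\[
\begin{aligned}
&\text{maximise} && \min_{uw\in E(F)}(x_{uw}+x_{wu})\\
&\text{subject to} && \sum_{w:\,uw\in E(F)}x_{uw}\le1\quad\forall u,\qquad x\ge0.
\end{aligned}
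\]
Node $u$ hosts its own constraint and the variables $x_{uw}$. The party of an edge is hosted by the end with the smaller identifier.
\end{definition}

\begin{example}
Problem~\eqref{eq:toy} is a forest instance. Every forest instance has 0/1 coefficients, two agents per party, at most three agents per resource, and $\omega^*\ge1$.
\end{example}

\subsection{Local, Distributed Setting}

Nodes have distinct positive integers as identifiers. Initially a node knows its identifier, its labels, the objects that it hosts, and their nonzero coefficients. An algorithm has \emph{local horizon} $r$ if the values chosen by each node $u$ depend only on $G[u,r]$ and on the initial knowledge of the nodes in it. It is a \emph{local algorithm}~\cite{ns} if $r$ is a constant. All edges of $G$ are available for communication, also in a forest instance.

An algorithm has \emph{approximation ratio} $\alpha\ge1$ on a set of instances if on each of them, and for every choice of identifiers, it returns a feasible $x$ with $\omega(x)\ge\omega^*/\alpha$. The family $\N$ has a \emph{local approximation scheme} if, for each $\epsilon>0$, some local algorithm has ratio $1+\epsilon$ on all instances on the networks of~$\N$.

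\subsection{Prior Work and Contributions}

Let $\Delta_I$ and $\Delta_K$ bound the number of agents per resource and per party. Flor\'een, Hassinen, Kaski and Suomela~\cite{source} gave a local algorithm with ratio $\Delta_I/2+\epsilon$ for 0/1 coefficients and $\Delta_K=2$, as a step towards a full description of when max-min LPs can be approximated locally. For $\Delta_I,\Delta_K\ge2$ and unrestricted topology, the threshold was later shown to be $\Delta_I(1-1/\Delta_K)$ \cite{tight,optimal}. With a polylogarithmic number of rounds, mixed packing and covering LPs can be approximated within $1+\epsilon$, even with short messages~\cite{bgw}.

For restricted topologies, Flor\'een, Kaski, Musto and Suomela~\cite{fkms} obtained a scheme whenever the relative growth $|B(u,r+1)|/|B(u,r)|$ tends to $1$ uniformly. There are particular networks of small relative growth for which their bound on $\alpha-1$ is tight up to a constant factor~\cite{tight}. These results leave open which families have a scheme. Our first theorem reduces this question, for every family, to the smallest case of~\cite{source} that has no scheme in general.

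\begin{theorem}\label{thm:complete}
Fix $\Delta$ and the alphabet. There are deterministic local algorithms $\A_1,\A_2,\dotsc$ and a function
\[
\psi(\epsilon)=\Theta\biggl(\frac{\epsilon^2}{\Delta^4\log(\Delta/\epsilon)}\biggr)
\]
such that the following holds for every family $\N$ and every $0<\epsilon\le1$. If some local algorithm has a ratio less than $1+\psi(\epsilon)$ on the forest instances on $\N$, then for all sufficiently large $R$ the algorithm $\A_R$ has ratio $1+\epsilon$ on all instances on~$\N$.
\end{theorem}

Thus $\N$ has a scheme if and only if it has one for forest instances, and then $(\A_R)$ is such a scheme. Degree three cannot be lowered to two in the definition of forest instances, because the case $\Delta_I=\Delta_K=2$ has a scheme on all networks~\cite{source}.

For hereditary families we can remove algorithms from the condition altogether.

\begin{definition}
Let $\N$ be hereditary, and let $\N_r$ be the set of networks $H$ such that $H[u,r]\in\N$ for every node $u$. Let $\delta_r(\N)$ be the least $\delta\ge0$ such that
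\[
|E(F)|\le(1+\delta)\,|V(F)|
\]
whenever $F$ is a subcubic subgraph, of girth at least $r$, of some $H\in\N_r$. Here $V(F)$ is the node set of $F$. The numbers $\delta_r(\N)$ do not increase with $r$, and their limit $\delta(\N)$ is the \emph{excess} of~$\N$.
\end{definition}

\begin{theorem}\label{thm:hereditary}
Let $\N$ be a hereditary family and $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] No local algorithm has a ratio less than $1+\delta(\N)$ on $\N$, even for forest instances.
\item[(b)] If $\delta(\N)<\psi(\epsilon)$, then for all sufficiently large $R$ the algorithm $\A_R$ has ratio $1+\epsilon$ on all instances on~$\N$.
\end{enumerate}
Hence $\N$ has a local approximation scheme if and only if $\delta(\N)=0$.
\end{theorem}

\begin{example}\label{ex:rooted}
The family of all subcubic forests has excess $1/2$, and part~(a) is the bound $3/2$ from above. Now take the rooted forests, with labels that direct each edge towards the root. A graph that looks locally like such a forest has at most one outgoing edge per node. The excess is $0$, and there is a scheme.
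\end{example}

It follows that a subgraph-closed family has a scheme if and only if its subcubic forests have one (Corollary~\ref{cor:trees}). The excess also decides whether a hereditary family admits constant-time low-diameter clustering (Corollary~\ref{cor:cluster}).

The rooted forests owe their scheme to the labels. Without labels, and with arbitrary failures of nodes and links allowed, it is natural to guess that slow growth is necessary. The criterion shows that this guess is wrong.

\begin{theorem}\label{thm:growth}
There is a subgraph-closed family of unlabelled subcubic forests that has a local approximation scheme and, for some $c>1$ and every $r$, contains a ball of radius $r$ with at least $c^r$ nodes.
\end{theorem}

The theorems classify networks on which any max-min LP may be placed; they do not classify restricted sets of LPs. We also give no bound on how large $R$ must be for a given family and a given~$\epsilon$.

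Several ingredients come from earlier work. Averaging the solutions of local subproblems is used in~\cite{kmw,fkms}. Our weights are a locally computable form of Yu's property~A~\cite{yu}; see~\cite{et} for a Borel version, and~\cite{hrt} for a related link between amenability and local coordination on an average edge. Lemma~\ref{lem:walk} is a variant of Kesten's criterion~\cite{kesten}. Nonamenability is known to be witnessed by invariant random forests in several settings~\cite{bls,al,ctt,tt}. We need a forest of this kind with an explicit density and with no long chords, starting from a family that comes with no measure. We obtain it from a tree-indexed random walk, using the idea of Benjamini and M\"uller~\cite{bm} that collisions of the walk define an invariant percolation on the index tree. Lemma~\ref{lem:finite} is essentially due to Bowen~\cite{bowen}.

The proof is organised around one object, called a smoothing, which is defined in Section~\ref{sec:def}. Sections~\ref{sec:alg} and~\ref{sec:guarantee} show that $\A_R$ works well if a smoothing exists. If none exists, Section~\ref{sec:aux} builds a random forest that branches at a positive rate. Sections~\ref{sec:hard} and~\ref{sec:her} derive Theorems~\ref{thm:complete} and~\ref{thm:hereditary} from this forest. Section~\ref{sec:growth} proves Theorem~\ref{thm:growth}.

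\section{Definitions}\label{sec:def}

Given $0<\epsilon\le1$, we use the constants
\begin{equation}
\eta=\frac{\epsilon}{4\Delta^2},\qquad
\gamma=\frac{\eta^2}{2},\qquad
L=\Bigl\lceil\frac{16}{\gamma}\ln\frac1\gamma\Bigr\rceil,
\label{eq:param}
\end{equation}
and we set $\lambda=1-\gamma$ and $\psi(\epsilon)=1/(20L)$.

In a \emph{port numbering}, each node $u$ numbers its edges $1,\dotsc,\deg u$. Balls inherit these numbers. A connected, rooted, port-numbered graph has no nontrivial automorphism, so it makes sense to speak of the nodes of its isomorphism type. For probability distributions $p$ and $q$ we write
\[
\tv(p,q)=\sum_s\bigl(p(s)-q(s)\bigr)^+=\tfrac12\sum_s|p(s)-q(s)|.
\]

\begin{definition}
A \emph{rule} of radius $r$ assigns to each isomorphism type of port-numbered ball of radius $r$ a probability distribution on its nodes. In a port-numbered network it thus gives each node $u$ a distribution $p_u$ on $B(u,r)$. The rule is an \emph{$\eta$-smoothing} for $\N$ if $\tv(p_u,p_w)\le\eta$ for each edge $uw$ of each network in $\N$, under each port numbering.
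\end{definition}

\begin{example}
In the rooted forests of Example~\ref{ex:rooted}, choose $j\in\{1,\dotsc,r\}$ uniformly and walk $j$ steps from $u$ towards the root, stopping if the root is reached. The distribution of the endpoint is a $(1/r)$-smoothing.
\end{example}

\section{Local Algorithm}\label{sec:alg}

The algorithm $\A_R$ does not know the family. Each node guesses the family from what it sees nearby, and averages over many guesses.

Let $N$ be the number of isomorphism types of port-numbered balls of radius $R+1$, and let $M=2NR$. The \emph{type} of a node is the type of its ball of radius $R+1$. For a rule $p$ of radius $R$, the type of $u$ determines $\max_w\tv(p_u,p_w)$, where $w$ ranges over the neighbours of $u$ (the value is $0$ if there are none). For each nonempty set $S$ of types, fix a rule $p^S$ of radius $R$ that minimises the largest of these values over the types in~$S$. This is a finite linear program which does not depend on the input.

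The nodes number their ports in the order of the identifiers of their neighbours. They then perform three steps.

First, let $S_u^t$ be the set of types of the nodes in $B(u,t)$. Node $u$ computes the distribution
\[
p_u=\frac1M\sum_{t=1}^M p_u^{S_u^t}
\]
and the weights $m_u(s)=\min\{p_w(s):w\in B(u,1)\}$.

Second, each node $s$ forms a subproblem of~\eqref{eq:lp}. It keeps only the parties hosted in $B(s,R)$, and it fixes $x_v=0$ for all agents hosted outside $B(s,R+1)$. Only resources hosted in $B(s,R+2)$ are then relevant. Let $x^s$ be an optimal solution, or $x^s=0$ if no party remains.

Third, agent $v$ outputs
\begin{equation}
x_v=\sum_s m_{h(v)}(s)\,x_v^s.\label{eq:output}
\end{equation}
Only nodes $s\in B(h(v),R)$ contribute, so the horizon is $O(M)$, a constant.

\section{Feasibility and Approximation Guarantee}\label{sec:guarantee}

\begin{lemma}
The output of $\A_R$ is feasible on every network.
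\end{lemma}
\begin{IEEEproof}
Let $i$ be a resource hosted at $u$. If $a_{iv}>0$, then $m_{h(v)}\le p_u$. As each $x^s$ is feasible,
\[
\sum_va_{iv}x_v\le\sum_sp_u(s)\sum_va_{iv}x_v^s\le1.
\]
Nonnegativity is clear from~\eqref{eq:output}.
\end{IEEEproof}

\begin{lemma}\label{lem:guess}
If $\N$ has an $\eta$-smoothing of radius at most $R$, then the distributions computed by $\A_R$ satisfy $\tv(p_u,p_w)\le\eta+1/R$ on each edge $uw$ of each $G\in\N$.
\end{lemma}
\begin{IEEEproof}
Both $S_u^t$ and $S_w^t$ contain $S_u^{t-1}$ and are contained in $S_u^{t+1}$. The chain $S_u^0\subseteq S_u^1\subseteq\dotsb$ has fewer than $N$ strict inclusions. Hence $S_u^t=S_w^t$ for all but at most $2N$ values of~$t$.

Suppose that $S=S_u^t=S_w^t$. All types in $S$ come from $G$, so the smoothing achieves the value $\eta$ or less on $S$, and so does the minimiser $p^S$. The type of $u$ is in $S$; therefore $\tv(p_u^S,p_w^S)\le\eta$. The other values of $t$ contribute at most $2N/M=1/R$.
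\end{IEEEproof}

\begin{corollary}\label{cor:upper}
If $\N$ has an $\eta$-smoothing of radius $r$, then $\A_R$ has ratio $1+\epsilon$ on $\N$ for all $R\ge\max\{r,1/\eta\}$.
\end{corollary}
\begin{IEEEproof}
Let $k$ be a party hosted at $u$, and let $\mu(s)=\min\{p_w(s):w\in B(u,2)\}$. Take a spanning tree of $G[u,2]$, directed away from $u$. It has at most $\Delta^2$ arcs $ww'$, and
\[
p_u(s)-\mu(s)\le\sum_{ww'}\bigl(p_w(s)-p_{w'}(s)\bigr)^+.
\]
By Lemma~\ref{lem:guess}, $\sum_s\mu(s)\ge1-2\eta\Delta^2=1-\epsilon/2$.

If $\mu(s)>0$, then $u\in B(s,R)$ and $k$ belongs to the subproblem of $s$. The optimum of that subproblem is at least $\omega^*$, since we can restrict a global optimum to the agents hosted in $B(s,R+1)$. Moreover, $c_{kv}>0$ implies $m_{h(v)}\ge\mu$. Therefore
\[
\sum_vc_{kv}x_v\ge\sum_s\mu(s)\sum_vc_{kv}x_v^s\ge(1-\epsilon/2)\,\omega^*,
\]
which is at least $\omega^*/(1+\epsilon)$.
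\end{IEEEproof}

\section{Auxiliary Results}\label{sec:aux}

Throughout this section we assume that $\N$ has \emph{no} $\eta$-smoothing of any radius.

\subsection{A Random Walk That Escapes}

Let $X$ be the set of isomorphism classes of connected, rooted, labelled, port-numbered graphs $(G,o)$, finite or infinite, such that each ball around $o$ occurs in some port-numbered member of $\N$. The same is then true of the balls around any other node of~$G$.

The space $X$ is an inverse limit of finite sets of balls, so it is compact and metrisable. So is the space $\vec X$ of triples $(G,o,o')$, where $(G,o)\in X$ and $o'$ is a neighbour of~$o$. The \emph{reversal} $(G,o,o')\mapsto(G,o',o)$ is a homeomorphism of $\vec X$. We have $\vec X\ne\emptyset$, since a family without edges has a smoothing.

A \emph{field} $f$ assigns to each $(G,u)\in X$ a real function $f_u$ on the nodes of $G$. It is \emph{local} if, for some $r$, the function $f_u$ vanishes outside $B(u,r)$ and is determined by $G[u,r]$. Norms and inner products of the functions $f_u$ are those of~$\ell^2$.

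\begin{lemma}\label{lem:dual}
There is a probability measure $\nu$ on $\vec X$, invariant under reversal, such that every local field $f$ satisfies
\begin{equation}
\Bigl|\int\ip{f_o}{f_{o'}}\,d\nu\Bigr|\le\lambda\int\norm{f_o}^2\,d\nu.\label{eq:gap}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a local field $f\ge0$, define a continuous function on $\vec X$ by
\[
D_f(G,o,o')=2\ip{f_o}{f_{o'}}-\lambda\bigl(\norm{f_o}^2+\norm{f_{o'}}^2\bigr).
\]
The finite sums of such functions form a convex cone. We claim that no member of the cone is strictly positive everywhere.

Suppose that $\sum_jD_{f^j}>0$. Let $f=(\sum_j(f^j)^2)^{1/2}$ pointwise. Then $\norm{f_o}^2=\sum_j\norm{f^j_o}^2$, and $\ip{f_o}{f_{o'}}\ge\sum_j\ip{f^j_o}{f^j_{o'}}$ by the Cauchy--Schwarz inequality. Hence $D_f>0$. In particular $f_u\ne0$ at each node that has a neighbour. The unit vectors $g_u=f_u/\norm{f_u}$ satisfy $\ip{g_u}{g_w}>\lambda$ on every edge $uw$. Let $p_u=g_u^2$, and let $p_u$ be the point mass at an isolated node. Then
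\begin{align*}
\tv(p_u,p_w)&\le\tfrac12\norm{g_u-g_w}\,\norm{g_u+g_w}\\
&=\sqrt{1-\ip{g_u}{g_w}^2}\le\sqrt{2\gamma}=\eta.
\end{align*}
Every rooted component of a port-numbered member of $\N$ lies in $X$. So we have found an $\eta$-smoothing, a contradiction.

The cone is therefore disjoint from the open convex cone of strictly positive continuous functions. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ with $\int D_f\,d\nu\le0$ for all local $f\ge0$. Each $D_f$ is invariant under reversal, so we may average $\nu$ with its reversal. This gives~\eqref{eq:gap} for $f\ge0$. For general $f$, apply it to~$|f|$.
\end{IEEEproof}

Let $\pi$ be the distribution of $(G,o)$ under $\nu$, and let $\kappa(G,o,o')$ be the conditional probability of $o'$ given $(G,o)$. We fix a Borel version of $\kappa$ that is a distribution on the neighbours of $o$ whenever $o$ has a neighbour. Draw $(G,W_0)$ from $\pi$, and let $W_0,W_1,\dotsc$ be the random walk on $G$ that moves from $u$ to $w$ with probability $\kappa(G,u,w)$. Since $\nu$ is invariant under reversal, each $(G,W_n)$ has distribution~$\pi$.

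\begin{lemma}\label{lem:walk}
For all $n$, we have $\Pr[d_G(W_0,W_n)\le1]\le\Delta\lambda^n$.
\end{lemma}
\begin{IEEEproof}
Consider the Hilbert space of Borel fields with the inner product $(f,g)=\int\ip{f_o}{g_o}\,d\pi$. Name each node by the lexicographically first shortest sequence of ports that leads to it from the root. The Hilbert space is then the direct sum, over all names, of the spaces $L^2(X',\pi)$, where $X'\subseteq X$ is the open and closed set on which the name is in use. Functions that depend on a finite ball are dense in each summand. Hence local fields are dense.

Define $(Pf)_o=\sum_w\kappa(G,o,w)f_w$. By convexity and reversal invariance,
\[
(Pf,Pf)\le\int\norm{f_{o'}}^2d\nu=(f,f),
\]
so $P$ is a bounded operator. It is self-adjoint, because $(g,Pf)=\int\ip{g_o}{f_{o'}}\,d\nu$. By~\eqref{eq:gap} and density, its norm is at most~$\lambda$.

Let $f_u$ be the indicator of $\{u\}$ and $g_u$ the indicator of $B(u,1)$. Then $(P^nf)_o$ is the distribution of $W_n$ given $(G,W_0)=(G,o)$. The probability in the claim equals $(g,P^nf)\le\sqrt{\Delta+1}\,\lambda^n$.
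\end{IEEEproof}

\subsection{From the Walk to a Forest}

Let $C$ be the infinite $3$-regular tree. Colour its vertices properly with black and white, and its edges properly with $1$, $2$ and~$3$. Let $\Gamma$ be the group of automorphisms that preserve both colourings. It acts transitively on the black vertices, on the white vertices, and on the edges of each colour.

\begin{definition}
A \emph{layout} consists of a finite or infinite graph $G$ all of whose balls occur in $\N$, together with the following data. Each vertex $y$ of $C$ has a linearly ordered, possibly empty set $Y_y$ of nodes of $G$, called a \emph{piece}. Each nonempty piece has a spanning tree in~$G$. Some edges $yz$ of $C$ are \emph{good}, and each good edge has a \emph{link}, which is an edge of $G$ between $Y_y$ and $Y_z$. We require that
\begin{enumerate}
\item[(i)] the pieces are pairwise disjoint, and $G$ has no edge between $Y_y$ and $Y_z$, $y\ne z$, unless $yz$ is a good edge;
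\item[(ii)] black pieces have at most $6L+1$ nodes and white pieces at most $3L+1$ nodes;
\item[(iii)] the union $F$ of the spanning trees and the links is subcubic.
\end{enumerate}
\end{definition}

Contracting the pieces turns $F$ into a subgraph of $C$, so $F$ is a forest. By~(ii), a black piece and a white piece have at most $10L$ nodes together.

\begin{lemma}\label{lem:layout}
There is a random layout whose distribution, up to isomorphism of $G$, is $\Gamma$-invariant and in which each edge of $C$ is good with probability at least $9/10$.
\end{lemma}
\begin{IEEEproof}
\emph{The branching walk.} Replace each edge $e$ of $C$ by a path $P_e$ with $3L+1$ edges, and call the resulting tree~$T$. Choose a starting vertex $a$ of $T$ and draw $(G,\phi(a))$ from~$\pi$. Extend $\phi$ outwards from $a$, taking an independent step of the walk along each edge of~$T$. This gives a homomorphism $\phi\colon T\to G$.

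The distribution of $(G,\phi)$ does not depend on the starting vertex. Indeed, if $a$ and $b$ are adjacent, then either choice amounts to drawing $(G,\phi(a),\phi(b))$ from $\nu$ and continuing outwards on both sides. Hence the distribution is invariant under all automorphisms of $T$, and Lemma~\ref{lem:walk} gives
\begin{equation}
\Pr[d_G(\phi(a),\phi(b))\le1]\le\Delta e^{-\gamma d_T(a,b)}\label{eq:collision}
\end{equation}
for all vertices $a$ and~$b$.

\emph{Good edges.} Declare $e$ good if $d_G(\phi(a),\phi(b))\ge2$ for all $a\in P_e$ and $b\in T$ with $d_T(a,b)>L$. The path $P_e$ has at most $4L$ vertices. At distance $n$ from any vertex, $T$ has at most $4\cdot2^{n/(3L+1)}\le4e^{\gamma n/2}$ vertices. By~\eqref{eq:collision}, the probability that $e$ is not good is at most
\[
16L\Delta\sum_{n>L}e^{-\gamma n/2}\le\frac{32L\Delta}{\gamma}\,e^{-\gamma L/2}\le64\Delta\gamma^2<\frac1{10}.
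\]
Here we used $Le^{-\gamma L/4}\le2/\gamma$, and the bounds $e^{-\gamma L/4}\le\gamma^4$ and $\gamma\le1/(32\Delta^4)$ from~\eqref{eq:param}.

\emph{Pieces and links.} For a vertex $y$ of $C$, let $Z_y$ be the set of nodes $\phi(a)$ such that $d_T(a,y)\le L$ and $a\in P_e$ for some good edge $e$ at~$y$. This set is connected or empty. For $y\ne z$, the vertices that define $Z_y$ and $Z_z$ are at distance at least $L+1$ in $T$, so $Z_y\cap Z_z=\emptyset$.

Let $e=yz$ be good, with $y$ black, and write $P_e=(a_0,\dotsc,a_{3L+1})$ with $a_0=y$. Let $s$ be the largest index with $\phi(a_s)\in Z_y$, and let $t$ be the least index greater than $s$ with $\phi(a_t)\in Z_z$. Then $L\le s<t\le2L+1$. Put $Z_e=\{\phi(a_j):s<j<t\}$, and let the link of $e$ be $\phi(a_{t-1})\phi(a_t)$.

For a white vertex $z$, let $Y_z=Z_z$. For a black vertex $y$, let $Y_y$ be the union of $Z_y$ and the sets $Z_e$ of the good edges at~$y$. Each piece is connected or empty, and each link joins the correct pieces. A piece $Y_y$ consists of images of vertices that lie on the paths of good edges at $y$, within distance $2L$ of $y$ if $y$ is black and within distance $L$ if $y$ is white. This proves~(ii).

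To prove~(i), first let $y\ne z$ be vertices not joined by a good edge. The vertices that define $Y_y$ and $Y_z$ are at distance at least $2(3L+1)-4L>L$ if $y$ and $z$ are nonadjacent, and at least $3L+1$ if they are adjacent. Hence the pieces are at distance at least $2$ in~$G$. Now let $e=yz$ be good, with $y$ black. We know that $Z_z$ misses $Z_y$. It misses $Z_e$ by the choice of~$t$. It misses $Z_{e'}$ for any other good edge $e'$ at $y$, because the defining vertices are more than $L$ apart. So $Y_y\cap Y_z=\emptyset$.

\emph{Trees.} List the vertices of $T$ within distance $2L$ of $y$ by their distance from $y$, breaking ties by the colour of the edge of $C$ on which they lie. Order the nodes of $Y_y$ by their first preimages in this list. If $Y_y\ne\emptyset$, consider the minimal subtrees of $G[Y_y]$ that contain the ends in $Y_y$ of all links. Choose the lexicographically first one, and shrink $Y_y$ to its node set. This preserves (i) and~(ii). Together with its links, the chosen tree is a tree with at most three leaves, which proves~(iii).

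All choices are determined by $(G,\phi)$ and the colourings of $C$. The construction thus commutes with $\Gamma$, and the distribution of the layout is invariant.
\end{IEEEproof}

\section{Hardness of Forest Instances}\label{sec:hard}

We first show that identifiers are of no use in forest instances. Given $r$, call a pair $(G,F)$ \emph{admissible} if $F$ is a subcubic subgraph of a finite or infinite graph $G$, and each ball $G[u,r+1]$ occurs in $\N$ and contains no cycle of~$F$.

\begin{lemma}\label{lem:ids}
Suppose that a local algorithm has ratio $\alpha$ on the forest instances on $\N$. Then there are a radius $r$ and values $\xi_{uw}\ge0$, defined for both directions of each edge of $F$ in each admissible pair $(G,F)$, such that
\begin{equation}
\sum_w\xi_{uw}\le1,\qquad\xi_{uw}+\xi_{wu}\ge1/\alpha.\label{eq:xi}
\end{equation}
The value $\xi_{uw}$ depends only on the isomorphism type of $G[u,r]$ with the edges of $F$ and the node $w$ marked.
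\end{lemma}
\begin{IEEEproof}
Let $r$ exceed the horizon by one. In a forest instance, the output $x_{uw}$ is then determined by the marked ball $G[u,r]$ and the identifiers in it. Assign the identifiers by a uniformly random injection into $\{1,\dotsc,n\}$, where $n$ is at least the number of nodes. The expectation of $x_{uw}$ depends only on $n$ and the type of the marked ball. Since $\omega^*\ge1$, the expectations satisfy~\eqref{eq:xi}. There are finitely many types and all values are in $[0,1]$, so they converge along a subsequence as $n\to\infty$. The limits $\xi$ satisfy~\eqref{eq:xi} in every forest instance on~$\N$.

Now let $(G,F)$ be admissible, and let $u$ be incident with an edge of~$F$. Identify $G[u,r+1]$ with a ball of some $G'\in\N$, and copy the edges of $F$ in this ball to~$G'$. We obtain a forest instance in which $u$ and its neighbours have the same marked balls of radius $r$ as in~$G$. Hence $\xi$ is defined, and satisfies~\eqref{eq:xi}, at $u$ and on the edges of $F$ at~$u$.
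\end{IEEEproof}

\begin{lemma}\label{lem:lower}
If $\N$ has no $\eta$-smoothing, then every local algorithm has ratio at least $1+\psi(\epsilon)$ on the forest instances on~$\N$.
\end{lemma}
\begin{IEEEproof}
Suppose that a local algorithm has ratio $\alpha$. The pair $(G,F)$ of the random layout in Lemma~\ref{lem:layout} is admissible, so Lemma~\ref{lem:ids} applies to it. For a good edge $e$ at a vertex $y$ of $C$, let $\xi(y,e)=\xi_{uw}$, where $uw$ is the link of $e$ and $u\in Y_y$. For any other edge $e$ at $y$, let $\xi(y,e)=0$.

A piece with $n\ge1$ nodes has total capacity $n$, and the edges of its spanning tree use at least $(n-1)/\alpha$ of it. Therefore
\begin{equation}
\alpha\sum_{e\ni y}\xi(y,e)\le1+(\alpha-1)|Y_y|.\label{eq:piece}
\end{equation}
This holds for empty pieces as well.

By invariance, the expectation of $\xi(y,e)$ depends only on the colours of $y$ and~$e$. For $e=yz$, the expectation of $\xi(y,e)+\xi(z,e)$ is at least $9/(10\alpha)$. Add~\eqref{eq:piece} for one black and one white vertex and take expectations to obtain
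\[
3\cdot\tfrac9{10}\le2+(\alpha-1)\cdot10L.
\]
Hence $\alpha-1\ge1/(20L)=\psi(\epsilon)$.
\end{IEEEproof}

Under the hypothesis of Theorem~\ref{thm:complete}, Lemma~\ref{lem:lower} shows that $\N$ has an $\eta$-smoothing. Corollary~\ref{cor:upper} then completes the proof of the theorem.

\section{Hereditary Families}\label{sec:her}

In this section $\N$ is hereditary.

\subsection{Lower Bound}

Suppose that a local algorithm has ratio $\alpha$ on forest instances, and let $r$ be as in Lemma~\ref{lem:ids}. Put $R=\Delta^{r+2}$. Let $H\in\N_R$, and let $F$ be a subcubic subgraph of $H$ of girth at least~$R$. Each ball $H[u,r+1]$ is a member of $\N$ and has fewer than $R$ nodes. Hence $(H,F)$ is admissible. Summing~\eqref{eq:xi} gives $|E(F)|/\alpha\le|V(F)|$. We conclude that $\delta(\N)\le\delta_R(\N)\le\alpha-1$, which is Theorem~\ref{thm:hereditary}(a).

\subsection{Making the Layout Finite}

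For part~(b) we turn the random layout into one finite network. The graph $G$ of the layout need not resemble any finite graph statistically. We therefore approximate only the process on the tree $C$, following Bowen~\cite{bowen}; see also~\cite{elek}.

\begin{lemma}\label{lem:finite}
Let $\sigma$ be a $\Gamma$-invariant random assignment of tags from a finite set to the vertices of $C$. Let $R\ge1$ and $\zeta>0$. There is a finite $3$-regular graph $Q$ of girth greater than $2R+1$, with its vertices and edges properly coloured as in $C$ and its vertices tagged, such that
\begin{enumerate}
\item[(a)] each coloured and tagged ball of radius $R$ in $Q$ appears in $C$ with positive probability;
\item[(b)] the frequency of each tag among the black vertices of $Q$ is within $\zeta$ of its probability at a black vertex of~$C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A \emph{word} is a sequence of edge colours with no two consecutive colours equal. Let $yg$ be the vertex reached from $y$ by following the word $g$. The \emph{pattern} of $y$ consists of its colour and the function $g\mapsto\sigma(yg)$ on words of length at most~$R$. The pattern of an edge $yz$ is the coloured and tagged tree on $B(y,R-1)\cup B(z,R-1)$, with $yz$ marked. Given the colour of the edge, it is determined by the pattern of either end.

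Consider the vertex patterns that have positive probability at a vertex of their colour, and use these probabilities as weights. The black weights sum to $1$. By invariance, for each edge pattern, the black patterns that induce it have the same total weight as the white patterns that induce it. These are linear equations with integer coefficients. They have a positive real solution, and hence positive rational solutions arbitrarily close to it.

Take such a solution, close enough to ensure~(b), and clear the denominators. Create that many vertices of each pattern. For each edge pattern, match the black vertices that induce it with the white ones, using edges of the corresponding colour. The result is a properly coloured $3$-regular multigraph. If $q$ was created with the function $\tau_q$, give it the tag that $\tau_q$ assigns to the empty word.

We claim that the tag of $qg$ is $\tau_q(g)$ for every word $g$ of length at most $R$. Let $g=jg'$, where $j$ is a colour, and let $q'=qj$. The patterns of $q$ and $q'$ induce the same edge pattern, so $\tau_q(jg')=\tau_{q'}(g')$. By induction on the length, this is the tag of $q'g'=qg$.

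Finally, let $Q$ be a finite covering graph of girth greater than $2R+1$. Such a cover exists because free groups are residually finite. Lifting the colours and tags preserves the claim and the frequencies, and the claim now gives~(a).
\end{IEEEproof}

\begin{lemma}\label{lem:dense}
If $\N$ has no $\eta$-smoothing, then $\delta(\N)\ge\psi(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Take the random layout of Lemma~\ref{lem:layout}. Use the linear orders to identify each piece $Y_y$ with $\{1,\dotsc,|Y_y|\}$. The tag of $y$ records the labelled graph $G[Y_y]$ and its spanning tree. For each of the three edges $yz$, it also records whether $yz$ is good, which labelled edges of $G$ join $Y_y$ to $Y_z$, and which of them is the link. By~(ii) there are finitely many tags.

Fix $R\ge1$ and apply Lemma~\ref{lem:finite}, with $\zeta$ so small that at least $5/6$ of the edges of $Q$ are recorded as good. Build a graph $H$ by replacing each vertex of $Q$ with its recorded piece, and each edge of $Q$ with its recorded edges. By~(a), the records at the two ends of an edge agree. Let $F$ be the union of the spanning trees and links in~$H$.

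Let $u$ be a node in the piece of $q$. The ball $H[u,R]$ lies in the union of the pieces of the vertices in $B_Q(q,R)$. By (a) and~(i), the subgraph of $H$ induced by this union is isomorphic to a finite induced subgraph of the graph $G$ of some layout. That subgraph lies in a ball of $G$, since $G$ is connected, and this ball occurs in $\N$. As $\N$ is hereditary, $H[u,R]\in\N$. Thus $H$ is a network in $\N_R$. In the same way, (iii) shows that $F$ is subcubic.

A cycle of $F$ must use links, and these form a closed trail in $Q$. So the girth of $F$ is at least~$R$. If $Q$ has $n$ black and $n$ white vertices, then $F$ has at least $5n/2$ links, at most $2n$ nonempty pieces, and at most $10Ln$ nodes. Therefore
\[
|E(F)|-|V(F)|\ge\frac{5n}2-2n\ge\frac{|V(F)|}{20L}.
\]
Hence $\delta_R(\N)\ge\psi(\epsilon)$ for every~$R$.
\end{IEEEproof}

Lemma~\ref{lem:dense} and Corollary~\ref{cor:upper} prove Theorem~\ref{thm:hereditary}(b).

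\subsection{Two Consequences}

\begin{corollary}\label{cor:trees}
Let $\N$ be subgraph-closed, and let $\T$ be the family of subcubic forests in $\N$. Then $\N$ has a local approximation scheme if and only if $\T$ has one.
\end{corollary}
\begin{IEEEproof}
Clearly $\delta(\T)\le\delta(\N)$. Let $F$ be a subcubic subgraph, of girth at least $2r+2$, of some $H\in\N_{2r+2}$. Each ball $F[u,r]$ is a tree and a subgraph of $H[u,r]$, so $F\in\T_r$. Hence $\delta_{2r+2}(\N)\le\delta_r(\T)$. The two excesses are equal, and Theorem~\ref{thm:hereditary} applies.
\end{IEEEproof}

A \emph{local $\beta$-clustering} is a randomised algorithm with a constant horizon, using port numbers but no identifiers, in which each node picks a leader within its horizon. For \emph{every} edge, the two ends must pick different leaders with probability at most~$\beta$.

\begin{corollary}\label{cor:cluster}
A hereditary family $\N$ has a local $\beta$-clustering for every $\beta>0$ if and only if $\delta(\N)=0$.
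\end{corollary}
\begin{IEEEproof}
In a $\beta$-clustering, the distribution of the leader is a $\beta$-smoothing. If these exist for all $\beta$, then Corollary~\ref{cor:upper} and Theorem~\ref{thm:hereditary}(a) give $\delta(\N)=0$.

If $\delta(\N)=0$, then Lemma~\ref{lem:dense} gives an $\eta$-smoothing $p$ for arbitrarily small~$\eta$. We use a standard coupling~\cite{as}. Each node $s$ draws an independent exponential variable $E_s$ of rate $1$, and $u$ picks the node $s$ that minimises $E_s/p_u(s)$. Let $uw$ be an edge and let $p_u(s),p_w(s)>0$. Both ends pick $s$ with probability
\[
\biggl(\sum_{s'}\max\Bigl\{\frac{p_u(s')}{p_u(s)},\frac{p_w(s')}{p_w(s)}\Bigr\}\biggr)^{-1}\ge\frac{\min\{p_u(s),p_w(s)\}}{1+\eta}.
\]
They therefore agree with probability at least $(1-\eta)/(1+\eta)\ge1-2\eta$.
\end{IEEEproof}

\section{A Scheme Despite Exponential Growth}\label{sec:growth}

Let $\Sfam$ be the family of unlabelled subcubic forests with the following property: if two nodes of degree $3$ are joined by a path of length $\ell$, then
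\begin{equation}
\dZ{\ell\sqrt2}\le1/5.\label{eq:sturm}
\end{equation}
This family is subgraph-closed. We prove Theorem~\ref{thm:growth} by showing that it has exponential growth and excess~$0$.

\subsection{Growth}

Let $D=\{n\ge0:\dZ{n\sqrt2}\le1/20\}$. An irrational rotation returns to an interval with bounded gaps, so there is a constant $g$ such that any $g$ consecutive nonnegative integers include a member of~$D$. Consider the rooted tree in which a node at depth $n$ has two children if $n\in D$ and one child otherwise.

Any two nodes of degree $3$ have depths $n_1,n_2\in D$, and their lowest common ancestor has a depth $n_3\in D$. Their distance $n_1+n_2-2n_3$ satisfies~\eqref{eq:sturm}. Hence every finite subtree is in~$\Sfam$.

The sizes of the levels never decrease, and they at least double every $g$ levels. The ball of radius $r$ around the root is thus at most $2g$ times as large as its last level. It grows by a factor of at least $c=1+1/(2g)$ at each step, so it has at least $c^r$ nodes.

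\subsection{Excess}

In the tree above, the errors in~\eqref{eq:sturm} cancel along paths. The next lemma shows that such cancellation cannot happen along all paths of a finite $3$-regular graph. A walk is \emph{non-backtracking} if it never uses the same edge twice in succession.

\begin{lemma}\label{lem:weights}
Let $Q$ be a finite simple $3$-regular graph with real edge weights $\theta$, and let $n\ge1$. If every non-backtracking walk with at most $n+1$ edges has total weight in $[-b,b]$, then the average of $|\theta|$ is at most $7b/n$.
\end{lemma}
\begin{IEEEproof}
We regard each edge as two arcs and write $\avg$ for the average over all arcs. Replacing $\theta$ by $-\theta$ if necessary, assume that $\avg\theta\ge0$.

Let $U_j(uv)$ be the largest weight of a non-backtracking walk that starts with the arc $uv$ and has between $1$ and $j$ edges. If $w$ and $w'$ are the other neighbours of $v$, let
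\[
m_j(uv)=\max\{0,U_j(vw),U_j(vw')\}.
\]
Then $U_{j+1}=\theta+m_j$ and $U_{j+1}\ge U_j$. Since $\avg U_1\ge0$ and $\avg U_{n+1}\le b$, we can fix $j\le n$ with $\avg(U_{j+1}-U_j)\le b/n$. Put
\[
\rho(uv)=m_j(uv)-\tfrac12\bigl(U_j(vw)+U_j(vw')\bigr)\ge0.
\]
Each arc continues exactly two arcs, so
\[
\avg\rho=\avg U_{j+1}-\avg\theta-\avg U_j\le b/n.
\]

For a vertex $u$, let $\bar\rho(u)$ be the sum of $\rho$ over the three arcs that enter $u$. Let $\bar m(u)$ be the maximum of $0$ and the values of $U_j$ on the three arcs that leave~$u$. Given an arc $uv$, some arc entering $u$ has among its two continuations both $uv$ and an outgoing arc with the largest value of~$U_j$. On that arc $m_j=\bar m(u)$, and so $\rho\ge(\bar m(u)-U_j(uv))/2$.

It follows that $U_j$ lies in $[\bar m(u)-2\bar\rho(u),\bar m(u)]$ on every arc leaving $u$. Then $m_j(vu)$ lies in the same interval, and
\[
|U_{j+1}(uv)-m_j(vu)|\le(U_{j+1}-U_j)(uv)+2\bar\rho(u).
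\]
The right-hand side has average at most $7b/n$. As $\theta(uv)=\theta(vu)$, we have
\begin{align*}
2\theta(uv)={}&\bigl(U_{j+1}(uv)-m_j(vu)\bigr)\\
&+\bigl(U_{j+1}(vu)-m_j(uv)\bigr).
\end{align*}
Taking absolute values and averaging proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:sturm}
The excess of $\Sfam$ is~$0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\delta(\Sfam)>\delta>0$. Let $\ell_0=\lceil1+1/\delta\rceil$ and
\[
\theta_0=\min\{\dZ{\ell\sqrt2}:\ell=1,\dotsc,\ell_0\}>0.
\]
Choose integers $n>7/(5\theta_0)$ and $r>(n+1)\ell_0$. Some $H\in\Sfam_r$ has a nonempty subcubic subgraph $F$ of girth at least $r$ with $|E(F)|\ge(1+\delta)|V(F)|$. Take $F$ minimal.

The inequality survives the deletion of a node of degree at most $1$, of a component that is a cycle, or of $\lceil1/\delta\rceil$ consecutive nodes of degree~$2$. None of these deletions empties $F$, because $F$ has a node of degree~$3$. By minimality, $F$ is a subdivision of a $3$-regular multigraph $Q$ in which each edge $e$ is replaced by a path of length $\ell(e)\le\ell_0$. Since $r>2\ell_0$, the graph $Q$ is simple. Let $\theta(e)$ be $\ell(e)\sqrt2$ minus the nearest integer, so that $|\theta(e)|\ge\theta_0$.

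Consider a non-backtracking walk in $Q$ that starts at $u$ and has at most $n+1$ edges. It gives a non-backtracking walk of some length $\ell<r$ in the forest $H[u,r]\in\Sfam$. This is a path whose ends have degree $3$ in that forest, so $\ell$ satisfies~\eqref{eq:sturm}. The weight of the walk is congruent to $\ell\sqrt2$ modulo $1$, and is therefore within $1/5$ of an integer.

For a single edge this gives $|\theta(e)|\le1/5$. By induction on the number of edges, the weight of each such walk lies in $[-2/5,2/5]$, and hence in $[-1/5,1/5]$. Lemma~\ref{lem:weights} now gives $\theta_0\le7/(5n)$, contrary to the choice of~$n$.
\end{IEEEproof}

By Lemma~\ref{lem:sturm} and Theorem~\ref{thm:hereditary}, the algorithms $\A_R$ form a local approximation scheme for $\Sfam$. This proves Theorem~\ref{thm:growth}.

\end{document}
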